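# On the best constants in the prediction error bounds for least squares series estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f\in L^2[0,1]$ is observed with independent centred errors of variance $\sigma^2$ at $n$ independent points with density $\varrho$. It is fitted by least squares with the first $N<n$ functions of an analytic complete orthonormal system. The mean square prediction error at the sample points equals $B_N+\sigma^2N/n$, and Popiński proved that $0\le B_N\le p_N\sup\varrho$, where $p_N$ is the squared $L^2$ approximation error. We find the best constant in the upper bound exactly. It is never smaller than $1-N/n$, and for every such system and all $N<n$ some density attains this value. For the trigonometric system with uniform density and odd $N$, we show that the best constant $\gamma$ in a lower bound $B_N\ge\gamma p_N$ satisfies $\log(1/\gamma)\asymp\min\{N/(n-N),\,n^{1/3}\}$.

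*Mathematics Subject Classification*: Primary 62G08; Secondary 62J05, 60B20.

*Key words and phrases*: least squares, random design, prediction error, leverage, random Vandermonde matrix.

## 1. Introduction

Consider observations $y_i=f(x_i)+\eta_i$, $i=1,\dots,n$, of a real function $f\in L^2[0,1]$. The points $x_i$ are independent with common density $\varrho$. The errors $\eta_i$ are independent of each other and of the points, with mean zero and variance $\sigma^2>0$. Let $e_1,e_2,\dots$ be a real complete orthonormal system in $L^2[0,1]$ whose members are continuous in $[0,1]$ and analytic in $(0,1)$. We call such a system *analytic*.

For $1\le N<n$ put $V_N=\operatorname{span}\{e_1,\dots,e_N\}$ and $e^N=(e_1,\dots,e_N)^T$. Let $r_N$ be the component of $f$ orthogonal to $V_N$, let $p_N=p_N(f)=\int_0^1r_N^2$, and write $\|g\|_n^2=n^{-1}\sum_i|g(x_i)|^2$.

By Lemma 2.2 of Popiński [7], the matrix $\sum_{i\le m}e^N(x_i)e^N(x_i)^T$ is almost surely positive-definite for $m\ge N$. Hence the least squares estimator $\widehat f_N\in V_N$ is unique, and its mean square prediction error is

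$$D_N=E\|f-\widehat f_N\|_n^2=B_N(f)+\sigma^2\frac Nn,\qquad B_N(f)=E\min_{g\in V_N}\|f-g\|_n^2 .$$

The conclusions of [7] on consistency, on the choice of $N$ from the numbers $p_N$, and on the estimation of $\sigma^2$ rest on the bounds

$$0\le B_N(f)\le p_N\sup\varrho \tag{1}$$

(formula (10) there). We ask how far each side of (1) can be improved. That is, we study

$$\gamma^+=\sup_{f\notin V_N}\frac{B_N(f)}{p_N(f)},\qquad \gamma^-=\inf_{f\notin V_N}\frac{B_N(f)}{p_N(f)} .$$

Rosset and Tibshirani [8] showed that $B_N$ never exceeds its out-of-sample counterpart. The term discarded in deriving (1) is the noiseless part of the empirical excess risk. Saumard found the excess risks to first order for bounded data, for localized bases with $N=O(n/\log^2n)$ in [9] and for trigonometric models of dimension below $\sqrt n$ in [10]. Arguments that keep the Gram matrix close to the identity, as in [2], require $n$ to be at least of order $N\log N$. Under volume-rescaled sampling [3], the Cauchy–Binet formula gives $B_N=(1-N/n)p_N$, but the points are then dependent. Our results concern independent points, all $N<n$ and all $f\in L^2[0,1]$.

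In Section 2 we prove that $\gamma^+=\operatorname{ess\,sup}\,(1-h)\varrho$, where $h(x)$ is the expected leverage of an observation at $x$. We deduce that $\min_\varrho\gamma^+=1-N/n$ for every analytic system. Sections 3 and 4 treat the trigonometric system with $\varrho=1$ and odd $N$. There we obtain

$$e^{-C\theta}p_N\le B_N(f)\le\Big(1-\frac Nn\Big)p_N,\qquad \theta=\min\Big\{\frac N{n-N},\,n^{1/3}\Big\}, \tag{2}$$

and we show by an example that only the value of $C$ can be improved. Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line.

## 2. The best upper bound and the optimal density

We begin with a positivity property of the hat matrix. For $N=1$ and $t_i=1$ it reduces to the theorem of Jonsson [4] that a self-normalized sum of nonzero i.i.d. variables has second moment at least one.

**Lemma 2.1.** *Let $(v_i,t_i)$, $i=1,\dots,n$, $n\ge2$, be i.i.d. in $\mathbb R^N\times\mathbb R$, with $Et_1^2<\infty$. Let $H$ be the orthogonal projection onto the column space of the matrix $X$ with rows $v_i^T$. Then $E\,t_1t_2H_{12}\ge0$.*

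*Proof.* The matrices $H^\varepsilon=X(\varepsilon I+X^TX)^{-1}X^T$ have entries bounded by one and tend to $H$ as $\varepsilon\downarrow0$. It is therefore enough to treat $H^\varepsilon$.

Condition on the pairs with $i\ge3$. Put $A=\varepsilon I+\sum_{i\ge3}v_iv_i^T$, $w_i=A^{-1/2}v_i$ and $W=(w_1,w_2)$. The upper left $2\times2$ block of $H^\varepsilon$ is

$$W^T(I+WW^T)^{-1}W=I-(I+W^TW)^{-1}.$$

Hence

$$H^\varepsilon_{12}=\frac{\langle w_1,w_2\rangle}{(1+|w_1|^2)(1+|w_2|^2)-\langle w_1,w_2\rangle^2}=\sum_{m=0}^\infty\frac{\langle w_1,w_2\rangle^{2m+1}}{(1+|w_1|^2)^{m+1}(1+|w_2|^2)^{m+1}} .$$

All terms have the same sign, so the partial sums are bounded by one and we may integrate termwise. The pairs $(w_1,t_1)$ and $(w_2,t_2)$ are conditionally i.i.d. Thus, with $E'$ denoting the conditional expectation,

$$E'\,t_1t_2H_{12}^\varepsilon=\sum_{m=0}^\infty\Big|E'\,\frac{t_1\,w_1^{\otimes(2m+1)}}{(1+|w_1|^2)^{m+1}}\Big|^2\ge0 .\qquad∎$$

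Now take $v_i=e^N(x_i)$ and define

$$K(x)=e^N(x)^T\Big(\sum_{i=2}^nv_iv_i^T\Big)^{-1}e^N(x),\qquad u(x)=\frac{K(x)}{1+K(x)},\qquad h(x)=Eu(x).$$

The inverse exists almost surely because $n-1\ge N$. The function $h$ is continuous by dominated convergence, and $0\le h<1$. The Sherman–Morrison formula gives $H_{11}=u(x_1)$. Since $\operatorname{tr}H=N$, exchangeability yields

$$\int_0^1(1-h)\varrho=1-\frac Nn . \tag{3}$$

Likewise, if $\int f^2\varrho<\infty$, then

$$B_N(f)=\int_0^1f^2(1-h)\varrho-(n-1)\,E\,f(x_1)f(x_2)H_{12}. \tag{4}$$

**Theorem 2.1.** *For every analytic system, every density $\varrho$, all $1\le N<n$ and all $f\in L^2[0,1]$,*

$$B_N(f)\le\int_0^1r_N^2(1-h)\varrho . \tag{5}$$

*Moreover,*

$$\gamma^+=\operatorname{ess\,sup}\,(1-h)\varrho,\qquad \gamma^-\le\operatorname{ess\,inf}\,(1-h)\varrho .$$

*In particular, $\gamma^+$ is finite if and only if $\varrho$ is essentially bounded.*

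*Proof.* We may assume that the right side of (5) is finite. Then $\int r_N^2\varrho<\infty$, because $\min(1-h)>0$. As $B_N(f)=B_N(r_N)$, inequality (5) follows from (4) and Lemma 2.1. Hence $\gamma^+\le\operatorname{ess\,sup}(1-h)\varrho$.

Let $A\subset[0,1]$ have Lebesgue measure $|A|>0$, and put $f_j(x)=1_A(x)\operatorname{sgn}\sin2\pi jx$. Then $f_j\to0$ weak-star in $L^\infty[0,1]$, so $p_N(f_j)\to|A|$. Testing on product functions shows that $f_j(x)f_j(y)\to0$ weak-star in $L^\infty([0,1]^2)$ as well. The kernel $\varrho(x)\varrho(y)E(H_{12}\mid x_1=x,x_2=y)$ is integrable, so the last term of (4) tends to zero. Therefore

$$\frac{B_N(f_j)}{p_N(f_j)}\to\frac1{|A|}\int_A(1-h)\varrho .$$

Varying $A$ proves the remaining assertions. ∎

Two examples with $\varrho=1$ show that for particular systems there is little to gain in (1).

For $e_k(x)=\sqrt2\sin\pi kx$ we have $h(0)=0$. So $\gamma^+=1$, and the upper bound in (1) is exact.

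For the normalized Legendre polynomials on $[0,1]$ we have $\sum_{k\le N}e_k(0)^2=N^2$. So some $g\in V_N$ has $g(0)=1$ and $\int g^2=N^{-2}$. The Cauchy–Schwarz inequality gives $1/K(0)\le\sum_{i\ge2}g(x_i)^2$, whence

$$\gamma^-\le1-h(0)\le n/N^2. \tag{6}$$

Once the density may be chosen, however, the best upper constant is the same for all systems.

**Theorem 2.2.** *For every analytic system and all $1\le N<n$, every density satisfies $\gamma^+\ge1-N/n$. Equality holds for some continuous density $\varrho\ge1-N/n$, which may depend on the system, $N$ and $n$. For the trigonometric system and odd $N$, equality holds for $\varrho=1$.*

*Proof.* Put $\delta=1-N/n$. By (3) and Theorem 2.1, $\gamma^+\ge\delta$, with equality exactly when $(1-h)\varrho=\delta$ almost everywhere. For trigonometric polynomials of degree at most $(N-1)/2$ and $\varrho=1$, translation invariance makes $h$ constant. This proves the last assertion.

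In general, write $h_\varrho$ for $h$, so that $h_1$ corresponds to the uniform density. Set

$$q_\varrho=\frac{h_\varrho}{1-h_\varrho},\qquad T\varrho=\delta+(1-\delta)\frac{q_\varrho}{\int_0^1q_\varrho}.$$

If $\varrho\ge\delta$, the joint density of $x_2,\dots,x_n$ is at least $\delta^{n-1}$, so

$$h_\varrho\ge\delta^{n-1}h_1,\qquad 1-h_\varrho\ge\delta^{n-1}(1-h_1).$$

Thus $\int q_\varrho$ and $1-h_\varrho$ are bounded away from zero uniformly in such $\varrho$. Consequently $T\varrho\le b$ for some $b\ge1$ independent of $\varrho$. So $T$ maps the closed convex set $\mathcal D\subset C[0,1]$ of densities with $\delta\le\varrho\le b$ into itself.

The map $T$ is continuous, since $\|h_\varrho-h_{\varrho'}\|_\infty\le(n-1)\|\varrho-\varrho'\|_{L^1}$. For $\varrho\in\mathcal D$, the modulus of continuity of $h_\varrho$ is at most $b^{n-1}$ times the expected modulus of continuity of $u$ under the uniform density. The latter tends to zero by dominated convergence. Hence $T\mathcal D$ is relatively compact, and Schauder's theorem gives a fixed point.

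This fixed point has the form $\varrho=\delta+th/(1-h)$ with a constant $t$, so that

$$(1-h)\varrho=\delta+(t-\delta)h .$$

Integrating and using (3), we get $(t-\delta)\int h=0$. Thus $t=\delta$ and $(1-h)\varrho=\delta$. ∎

## 3. Gram determinants at uniform random points

From now on $\varrho=1$, and we identify $[0,1)$ with $\mathbb R/\mathbb Z$. Put

$$\chi_k(x)=\exp(2\pi\mathrm ikx),\qquad z_j=\chi_1(x_j),\qquad \lambda(x)=\log|1-\chi_1(x)| .$$

We have $\int\lambda=0$. For $0<|x|\le1/2$ we have $\lambda(x)=\log|x|+O(1)$, $|\lambda'(x)|\le C/|x|$ and $|\lambda''(x)|\le C/x^2$. By Jensen's formula, a trigonometric polynomial $P$ whose highest frequency has coefficient $a$ satisfies

$$\int_0^1\log|P|\ge\log|a| . \tag{7}$$

Let $\Lambda=\{k_1<\dots<k_M\}\subset\mathbb Z$ with $M\le n$, and let $G_n(\Lambda)$ be the Gram matrix of $\chi_{k_1},\dots,\chi_{k_M}$ for the norm $\|\cdot\|_n$. Let $P_j$ be $\chi_{k_j}$ minus its projection, in this norm, onto the span of the preceding functions. Then

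$$\det G_n(\Lambda)=b_1\cdots b_M,\qquad b_j=\|P_j\|_n^2\le1. \tag{8}$$

Define

$$L_n(\Lambda)=-E\log\det G_n(\Lambda)\ge0,\qquad R(n,M)=\min\Big\{n,\frac{n^2}{(n-M)^2}\Big\},$$

with $L_n(\emptyset)=0$ and $R(n,n)=n$.

**Lemma 3.1.** *Every set $\Lambda$ of $M\le n$ integers satisfies $L_n(\Lambda)\le n\log R(n,M)+3n$. If $n\ge2M$, then also $L_n(\Lambda)\le18M^2/n$.*

*Proof.* Write $L(n,j)=L_n(\{k_1,\dots,k_j\})$ and $W_j=\det(\chi_{k_l}(x_i))_{i,l\le j}$. As a function of $x_j$, the determinant $W_j$ has highest coefficient $W_{j-1}$. Repeated use of (7) gives $E\log|W_M|\ge0$. By the Cauchy–Binet formula $n^M\det G_n\ge|W_M|^2$, so

$$L(n,M)\le n\log n. \tag{9}$$

Now add a point $x=x_{n+1}$. Then

$$(n+1)^M\det G_{n+1}=n^M(1+Z)\det G_n,\qquad Z=\frac1n\sum_{j=1}^M\frac{|P_j(x)|^2}{b_j}.$$

The variable $Z/(1+Z)$ is the last diagonal entry of a projection of rank $M$, so its mean is $M/(n+1)$ by exchangeability. Jensen's inequality gives

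$$E\log(1+Z)\ge E\log Z+\log\frac{n+1}M .$$

Let $1\le q\le M$. Keep only the last $q$ terms of $Z$, and apply the arithmetic–geometric mean inequality and (7). This gives

$$E\log Z\ge\log\frac qn+\frac{L(n,M)-L(n,M-q)}q .$$

All these logarithms are integrable by (7)–(9). Combining the last three displays, we get

$$L(n+1,M)\le\Big(1-\frac1q\Big)L(n,M)+\frac1qL(n,M-q)+\log\frac Mq+\frac Mn . \tag{10}$$

We prove by induction on $n$ that

$$L(n,M)\le2n\log\frac n{n-M}+3n\qquad(0\le M<n). \tag{11}$$

The case $M=0$ is trivial. To pass to $n+1$, let $1\le M\le n$ and $s=n-M$. If $(s+1)^2\le4(n+1)$, the claim follows from (9). Otherwise $s\ge\sqrt n$, and we take $q=\lceil Ms^2/n^2\rceil$. Then $\log(M/q)\le2\log(n/s)$ and

$$\frac{2n}q\log\Big(1+\frac qs\Big)\ge\frac{2n}s-\frac{nq}{s^2}\ge\frac{2n}s-2 .$$

So (10) and the induction hypothesis give

$$L(n+1,M)\le2(n+1)\log\frac ns-\frac{2n}s+3(n+1)\le2(n+1)\log\frac{n+1}{s+1}+3(n+1).$$

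The last step uses $(n+1)\log(1+1/n)\ge1$ and $\log(1+1/s)\le1/s$. This proves (11), which together with (9) is the first assertion.

By (11), $L(2M,M)\le9M$, which is the second assertion for $n=2M$. If it holds for some $n\ge 2M$, then (10) with $q=M$ gives

$$L(n+1,M)\le\frac{18M^2-17M}n\le\frac{18M^2}{n+1}.\qquad∎$$

For consecutive frequencies the first bound is exact up to $O(n)$.

**Lemma 3.2.** *If $\Lambda=\{0,\dots,M-1\}$ and $1\le M<n$, then $L_n(\Lambda)\ge n\log R(n,M)-Cn$.*

*Proof.* Put $\delta=1-M/n$ and $R=R(n,M)$. For $\ell>0$ let

$$v_\ell=\sum_{k\ne0}\frac{\sin^2\pi k\ell}{\pi^2k^2}\chi_k .$$

For $\ell\le1$ this is the autocorrelation function of $1_{[0,\ell)}-\ell$, so $v_\ell\ge-\ell^2$. For all $\ell$ we have $v_\ell(0)\le\min\{\ell,1\}$. Comparing Fourier coefficients gives $-\lambda=\int_0^\infty v_\ell\,\ell^{-2}d\ell$ almost everywhere.

For a set $S$ of $M$ indices put $F_S(\ell)=\sum_{i,j\in S}v_\ell(x_i-x_j)\ge0$. Splitting the integral at $1/n$, we get almost surely

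$$-\sum_{i,j\in S,\ i\ne j}\lambda(x_i-x_j)\ge-\frac{M^2}n-M(\log n+1)+\int_{1/n}^{R/n}F_S(\ell)\frac{d\ell}{\ell^2}.$$

By the Cauchy–Binet and Vandermonde formulas, $n^M\det G_n$ is the sum over $S$ of $\prod_{i,j\in S,\,i\ne j}|z_i-z_j|$. There are at most $2^n$ sets $S$, so

$$-\log\det G_n\ge-3n+\int_{1/n}^{R/n}\min_SF_S(\ell)\frac{d\ell}{\ell^2}. \tag{12}$$

Fix $y=n\ell\in[1,R]$. Let $\nu(t)$ be the number of sample points in the arc $[t,t+\ell)$, and let $\tau(t)$ count those among them with index outside $S$. With $a=\nu-y+\delta y$ we have

$$F_S(\ell)=\int_0^1(a-\tau)^2dt,\qquad\tau\ge0,\qquad\int_0^1\tau\,dt=\delta y .$$

For every $b>0$,

$$(a-\tau)^2\ge a^2-a^4/b^2-2b\tau .$$

Indeed, for $a\le b$ this follows by expanding the square, and for $a>b$ the right side is negative. The integral of the right side does not depend on $S$.

Since $\nu(t)$ is binomial and $1\le y\le\delta^{-2}$, we have $Ea^2\ge y(1-y/n)$ and $Ea^4\le Cy^2$. Taking $b=(y/\delta)^{1/3}$ gives

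$$E\min_SF_S(\ell)\ge y\big(1-y/n-C(\delta^2y)^{1/3}\big).$$

The expectation of the integral in (12) is therefore at least

$$n\int_1^R\big(1-y/n-C(\delta^2y)^{1/3}\big)\frac{dy}y\ge n\log R-Cn .\qquad∎$$

When $N$ is very close to $n$ we shall also need unusually regular samples. The products in the next lemma were used by Tucci and Whiting [12] to study square random Vandermonde matrices. Our proof combines the entropy method of discrepancy theory [5, Section 4.6] with thresholds that decay on both sides of a critical scale, as in Gaussian small ball estimates [11].

**Lemma 3.3.** *With probability at least $\exp(-Cn^{1/3})$,*

$$\prod_{i\ne l}|z_l-z_i|\ge\exp(-Cn^{1/3})\qquad\text{for all }l=1,\dots,n.$$

*Proof.* We may assume that $n$ is large.

We first recall the entropy estimate. Let $Z_1,\dots,Z_q$ be linear forms in independent random signs, with variances at most $v^2$. They satisfy $P(|Z_a|\ge rv)\le2e^{-r^2/2}$. Hence the integer nearest to $Z_a/(sv)$ has entropy at most $\mathcal H(s)$, where

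$$\mathcal H(s)=C\log(2/s)\quad(s\le1),\qquad\mathcal H(s)=Ce^{-cs^2}\quad(s>1).$$

Entropy is subadditive, and two independent copies of a discrete variable with entropy $\mathcal H$ coincide with probability at least $e^{-\mathcal H}$. So an independent copy $Z'$ of $Z$ satisfies

$$P\big(\max_a|Z_a-Z_a'|\le sv\big)\ge e^{-q\mathcal H(s)}. \tag{13}$$

We reveal the binary digits of the sample one level at a time. Let $\nu_j$ be the histogram equal to $\#\{i:x_i\in I\}/|I|$ on each dyadic interval $I$ of length $2^{-j}$. Let $\xi_I$ be the number of points in the right half $I_+$ minus the number in the left half $I_-$. Given the first $j$ digits, $\xi_I$ is a sum of independent signs, one for each point of $I$. We have

$$U_j:=\lambda*(\nu_{j+1}-\nu_j)=\sum_{|I|=2^{-j}}\xi_I\psi_I,\qquad\psi_I=\lambda*\frac{1_{I_+}-1_{I_-}}{|I|}.$$

The bounds on $\lambda$ give $|\psi_I(x)|\le C/(1+\operatorname{dist}(x,I)/|I|)$ everywhere, and $|\psi_I'(x)|\le C|I|/\operatorname{dist}(x,I)^2$ when $\operatorname{dist}(x,I)\ge|I|$. Consequently, if $x$ and $y$ lie in one interval of level $j$, the sums over that level satisfy

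$$\sum_I\psi_I(x)^2\le C,\qquad\sum_I|\psi_I(x)|\le C(j+1),\qquad\sum_I|\psi_I(x)-\psi_I(y)|\le C. \tag{14}$$

Choose $J$ with $n^{3/4}/2<2^J\le n^{3/4}$. For $0\le j<J$ put

$$u_j=2^jn^{-1/3},\qquad t_j=n^{1/3}\min\{u_j,u_j^{-1}\}^{1/4}.$$

Then $t_j\ge n^{1/5}$, $\sum t_j\le Cn^{1/3}$ and $\sum2^jt_j\le Cn^{47/48}$. Call level $j$ *good* if $\max_I|\xi_I|\le2t_j$ and $\|U_j\|_\infty\le C_0t_j$, where $C_0$ is a sufficiently large absolute constant.

Condition on the first $j$ digits, and suppose that all earlier levels are good. Then $\nu_j\le n+Cn^{47/48}\le2n$. Split the points of each $I$ into two equal groups and at most one leftover point. This gives $\xi_I=\xi_I'-\xi_I''+\epsilon_I$, where $\xi'$ and $\xi''$ are i.i.d. vectors and $|\epsilon_I|\le1$.

Apply (13), with $sv=t_j$, to the $2^j$ variables $\xi_I'$ and to the values of $\sum_I\xi_I'\psi_I$ at the $2^j$ midpoints. By (14) we may take $v^2=Cn2^{-j}$, so that

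$$s=s_j=c\min\{u_j^{3/4},u_j^{1/4}\}.$$

On the event in (13), the last two bounds of (14) show that level $j$ is good. Hence all levels are good with probability at least

$$\exp\Big(-2n^{1/3}\sum_ju_j\mathcal H(s_j)\Big)\ge\exp(-Cn^{1/3}).$$

In that case $\|\lambda*\nu_J\|_\infty\le Cn^{1/3}$, because $\lambda*\nu_0=0$, and every interval of level $J$ contains at most $4n^{1/4}$ points. Given the first $J$ digits, the points are independent and uniform in their intervals. By a union bound, with conditional probability at least $1/2$ their mutual distances all exceed $n^{-3}$. Then, for each $l$,

$$\Big|\sum_{i\ne l}\lambda(x_l-x_i)-(\lambda*\nu_J)(x_l)\Big|\le Cn^{1/4}\log n .$$

Indeed, the interval containing $x_l$ and its two neighbours contribute at most $Cn^{1/4}\log n$. An interval $r\ge2$ places away contributes at most $Cn^{1/4}/r$. The lemma follows. ∎

## 4. The best lower bound for the trigonometric system

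Let $N=2m+1<n$, and let $V_N$ consist of the trigonometric polynomials of degree at most $m$. For $k\ge N$ let $d_k$ be the $\|\cdot\|_n$-distance from $\chi_k$ to $\operatorname{span}\{\chi_0,\dots,\chi_{N-1}\}$, and put $\beta_k=Ed_k^2$.

The functional $B_N$ extends to a bounded Hermitian form on complex $L^2[0,1]$. It is invariant under translations, so it is diagonal in the basis $(\chi_k)$. Conjugation and multiplication by $\chi_m$ preserve $\|\cdot\|_n$. Hence, for $f=\sum_kf_k\chi_k$,

$$B_N(f)=\sum_{|k|>m}\beta_{|k|+m}|f_k|^2,\qquad\text{and so}\qquad\gamma^-=\inf_{k\ge N}\beta_k . \tag{15}$$

Recall that $\theta=\min\{N/(n-N),n^{1/3}\}$.

**Lemma 4.1.** *For every $k\ge N$ we have $\beta_k\ge e^{-C\theta}$.*

*Proof.* Let $\Lambda=\{0,\dots,N-1\}$ and $\Lambda'=(\Lambda\cup\{k\})+\{0,\dots,q-1\}$. The set $\Lambda'$ has $M\le N+2q-1$ elements, and the $N$ smallest of them form $\Lambda$.

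For $0\le j<q$, the elements of $\Lambda'$ preceding $k+j$ include $\Lambda+j$. So the factor in (8) belonging to $k+j$ is at most $d_k^2$. Thus $\det G_n(\Lambda')\le d_k^{2q}\det G_n(\Lambda)$. Provided that $M\le n$, we get

$$-\log\beta_k\le-E\log d_k^2\le\frac{L_n(\Lambda')-L_n(\Lambda)}q . \tag{16}$$

If $n\ge6N$, take $q=N$. The second part of Lemma 3.1 bounds (16) by $162N/n$.

If $n<6N$, take $q=\lceil(n-N)/4\rceil$. Then $n-M\ge(n-N-1)/2$, which implies $R(n,M)\le16R(n,N)$. Lemmas 3.1 and 3.2 bound (16) by $Cn/q$.

In both cases $\beta_k\ge\exp(-CN/(n-N))$.

It remains to prove that $\beta_k\ge\exp(-Cn^{1/3})$. The parity of $N$ plays no role here. Extending $\Lambda$ to the left can only decrease $d_k$, so after a shift of frequencies we may assume that $N=n-1$.

Put $w_l=\prod_{i\ne l}(z_l-z_i)^{-1}$. Up to a scalar, the divided difference $\sum_lw_lg(z_l)$ is the only functional of the sample values that annihilates all polynomials of degree below $n-1$. Therefore

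$$d_k^2=\frac{|\sum_lw_lz_l^k|^2}{n\sum_l|w_l|^2}.$$

The sum in the numerator is the complete homogeneous symmetric polynomial of degree $k-n+1$ in $z_1,\dots,z_n$. It is monic in $z_n$, so (7) applies to it.

Fix $x_1,\dots,x_{n-1}$ in the event of Lemma 3.3 for $n-1$ points, and let $r=\min_{l<n}|z_l-z_n|$. Then $|w_l|\le r^{-1}\exp(Cn^{1/3})$ for $l<n$, and $w_n=-\sum_{l<n}w_l$. Since $P(r\le s)\le Cns$, the mean of $\log(1/r)$ over $x_n$ is at most $\log n+C$. So the mean of $\log d_k^2$ over $x_n$ is at least $-Cn^{1/3}$. Apply Jensen's inequality in $x_n$ and multiply by the probability in Lemma 3.3. ∎

The first omitted harmonic gives a matching example.

**Lemma 4.2.** *We have $\beta_N\le e^{-c\theta}$.*

*Proof.* Theorem 2.2 gives $\beta_N\le1-N/n\le1/(1+\theta)$, which suffices for bounded $\theta$. It is thus enough to show that $\beta_N\le Ce^{-c\theta}$ for large $\theta$.

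Write $d=d_N$, so that $0<d\le1$ almost surely. Let $\Phi$ be the monic polynomial of degree $N$ with $n^{-1}\sum_j|\Phi(z_j)|^2=d^2$, and put $a_j=\overline{\Phi(z_j)}/(nd^2)$. Then $\sum_j|a_j|\le1/d$. By the normal equations, $\sum_ja_jz_j^l$ equals $0$ for $0\le l<N$ and $1$ for $l=N$. Hence

$$\sum_{j=1}^n\frac{a_j}{1-z_j\zeta}=\frac{\zeta^NQ(\zeta)}{\prod_j(1-z_j\zeta)},\qquad Q(0)=1,\quad\deg Q<n-N .$$

Let $g(x)$ be the logarithm of the modulus of this function at $\zeta=\chi_1(x)$. Thus

$$g(x)=\log|Q(\chi_1(x))|-\sum_j\lambda(x+x_j),$$

and $\int g\ge0$ by Jensen's formula.

Smirnov's inequality [1, Chapter 2] states that the Cauchy transform $F$ of a complex measure $\mu$ on the unit circle satisfies $\int|F|^{1/2}\le C\|\mu\|^{1/2}$ on that circle. In our case $\int e^{g/2}\le Cd^{-1/2}$, so

$$\|g\|_{L^1}\le2\int g^+\le4\log\int(1+e^{g/2})\le2\log(1/d)+C. \tag{17}$$

We show that $Q$ has too few zeros to cancel the fluctuations of the random sum. For $0<\ell\le1/4$ put

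$$\Delta g(x)=g(x+\ell)-2g(x)+g(x-\ell),\qquad\phi(x)=\Delta\lambda(x)=\log\Big|1-\frac{\sin^2\pi\ell}{\sin^2\pi x}\Big| .$$

For $2\ell\le|x|\le1/2$ we have $|\phi|\le C\ell^2/x^2$. For $|x|\le2\ell$ we have $\phi=\log|1-\ell^2/x^2|+O(1)$, and for $|x|\le\ell/4$ we have $\phi\ge1$. It follows that

$$\int\phi=0,\qquad\int\phi^2\ge c\ell,\qquad\int|\phi|^p\le C\ell\quad(p=1,2,4).$$

The logarithm of the modulus of each linear factor of $Q$ is, up to an additive constant, a translate of $\lambda$ or a Poisson average of such translates. Its second difference therefore has $L^1$ norm at most $C\ell$. With (17) this gives

$$Y:=\int_0^1\Big|\sum_j\phi(x+x_j)\Big|\,dx\le8\log(1/d)+C+C(n-N)\ell . \tag{18}$$

Take $t=\varepsilon\theta$ and $\ell=t^2/n$, where $\varepsilon\le1/2$ is a small absolute constant and $\theta$ is so large that $t\ge1$. Then $\ell\le1/4$, $(n-N)\ell\le\varepsilon t$ and $1/\ell\ge t$.

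For fixed $x$, the sum in (18) has second moment at least $ct^2$ and fourth moment at most $Ct^4$. By Hölder's inequality $EY\ge c_0t$, where $c_0>0$ does not depend on $\varepsilon$. Moving one point changes $Y$ by at most $C\ell$, so the bounded differences inequality [6] gives

$$P(Y\le c_0t/2)\le\exp\Big(-\frac{ct^2}{n\ell^2}\Big)=e^{-c/\ell}\le e^{-ct}.$$

Outside this event, (18) gives $8\log(1/d)\ge c_0t/4-C$ if $\varepsilon$ is small enough. Hence $Ed^2\le Ce^{-ct}$. ∎

We can now state the result for the trigonometric system in full.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for the trigonometric system, the uniform density, every odd $N<n$ and every $f\in L^2[0,1]$,*

$$e^{-C\theta}p_N+\sigma^2\frac Nn\le D_N\le\Big(1-\frac Nn\Big)p_N+\sigma^2\frac Nn,\qquad\theta=\min\Big\{\frac N{n-N},\,n^{1/3}\Big\}.$$

*The factor $1-N/n$ cannot be decreased. For $f(x)=\cos\pi(N+1)x$ we have $D_N\le e^{-c\theta}p_N+\sigma^2N/n$.*

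*Proof.* Combine Theorem 2.2, formula (15), and Lemmas 4.1 and 4.2. ∎

## 5. Conclusions

In the setting of Theorem 4.1, the bound $A_N=p_N+\sigma^2N/n$ of [7] satisfies

$$(1-CN/n)A_N\le D_N\le A_N$$

for every $f$. It has the correct order whenever $N/n$ stays bounded away from one. For Legendre polynomials, by contrast, (6) shows that $\gamma^-\to0$ as soon as $N^2/n\to\infty$.

This justifies criterion (8) of [7] for the trigonometric system with uniform density. Let $N^*$ minimize $A_N$ and let $N_0$ minimize $D_N$, both over odd $N<n$. For fixed $f\in L^2[0,1]$ we have $\sigma^2N_0/n\le D_{N_0}\le A_{N^*}\to0$. Therefore

$$1\le\frac{D_{N^*}}{D_{N_0}}\le\frac{A_{N_0}}{D_{N_0}}\le\exp\frac{CN_0}{n-N_0}\to1 .$$

No smoothness or boundedness of $f$ is needed.

The variance estimator $(n-N)^{-1}\sum_i(y_i-\widehat f_N(x_i))^2$ has bias $nB_N(f)/(n-N)$. For any analytic system, the density of Theorem 2.2 keeps this bias between $0$ and $p_N$ for all $f$. No density gives a smaller multiple of $p_N$ for all $f$.

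Finally, consider trigonometric polynomials in $s$ variables with frequency set $\Lambda=\{-m,\dots,m\}^s$, so that $N=(2m+1)^s<n$, and take uniform points in $[0,1]^s$. Inequality (7) holds for the lexicographic order on $\mathbb Z^s$, by Jensen's formula in one variable at a time. So Lemma 3.1 holds with the same proof, and in particular the Gram matrices are almost surely nonsingular. The argument of Section 2 then gives $\gamma^+=1-N/n$.

For $k\notin\Lambda$ we may assume by symmetry that $k_1>m$. The set $\Lambda'=(\Lambda\cup\{k\})+\Lambda$ has at most $(2^s+1)N$ elements, and $\det G_n(\Lambda')\le d_k^{2N}$ as in Lemma 4.1. The second part of Lemma 3.1 now gives

$$\Big(1-18(2^s+1)^2\frac Nn\Big)p_N\le B_N(f)\le\Big(1-\frac Nn\Big)p_N ,$$

the left inequality being trivial when $n<2(2^s+1)N$. In several variables we have not determined the order of $\gamma^-$ for $N$ close to $n$.
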